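# Exploring a Corridor with Value Power Strength Options: A Tight Bound on the Number of Reward Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Power Strength (VPS) turns $k$ random rewards, or probes, into $k$ pairs of options that move toward and away from reward diffusion bottlenecks. Its cost grows with $k$, but how many probes exploration needs has not been determined. We answer this question for a corridor of $n$ states. The discount factors and the termination constant $N>1$ are fixed. The options are computed exactly, kept fixed, and selected uniformly together with the primitive actions. For every $1\le k\le n$, and for both independent and QR-orthogonalized Gaussian probes, the time $\tau$ to cross the corridor satisfies
$$\mathbb E\log\tau=\Theta\big(\sqrt{n/k}+\log n\big).$$
Exploration therefore takes polynomial time if and only if $k=\Omega(n/\log^2 n)$, whereas primitive actions alone need $O(n^2)$ steps. With a fixed number of probes, the agent typically visits only $O(\log^2 t)$ states in $t$ steps. The cause is that the two options of a pair do not cancel. Their residual drifts add up to a random potential that traps the agent, as in Sinai's walk.

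## 1. Introduction

Options are used in Reinforcement Learning (RL) to carry an agent farther than primitive random actions would. Fei et al. (2026) construct them from random rewards. Each reward induces a value function, whose squared one-step variation is its Value Power Strength (VPS). One option ascends this field and a second descends it. They report better state coverage when the agent chooses uniformly among primitive actions and these options, and they identify the cost of many probes as a limitation.

There are reasons to hope that a few probes are enough. The average of $O(\log n)$ independent Gaussian probes approximates the expected VPS at all $n$ states within a constant factor, by the random projection argument used for effective resistances (Spielman & Srivastava, 2011). The probes have no preferred direction. The options also come in opposite pairs, so their biases might cancel.

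We show that a few probes are not enough, even in an empty corridor. Symmetry removes the bias on average over the probes, but the agent explores with one fixed sample of them. Over $L$ states, the remaining bias builds a barrier of height about $\sqrt{L/k}$, and the crossing time is exponential in this height.

Our results concern exact, fixed VPS options on a corridor, with uniform selection and with hyperparameters that do not depend on $n$. The contributions are: (1) matching upper and lower bounds on the logarithm of the cover time for every $k\le n$, which place the threshold for polynomial exploration at $n/\log^2n$ probes; (2) an $O(\log^2t)$ bound on state coverage for fixed $k$; and (3) an explicit reward pattern on which a pair of opposite options acts as a ratchet, for all discount factors in $(0,1)$ and all $N>1$.

## 2. Related Work

Options can harm exploration in experiments (Jong et al., 2008). The closest observation is due to Machado et al. (2017): a few eigenoptions increase diffusion time, many decrease it, and doorway options alone increase it. Jinnai et al. (2019) design options through a spectral upper bound on cover time. Liu & Brunskill (2018) relate random exploration to quantities such as the smallest stationary probability. Li et al. (2024) construct environments in which macroactions always increase a measure of exploration difficulty. These works do not give cover time as a function of the number of random rewards.

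The trapping mechanism is due to Sinai (1982), who found the $\log^2t$ scale for nearest-neighbour walks in an i.i.d. random environment. Bolthausen & Goldsheid (2008) extend it to strips and bounded jumps, for i.i.d. elliptic environments under a nondegeneracy condition. Weak-disorder limits of nearest-neighbour walks are studied by Seignourel (2000) and, with dependence, by Buchanan (2025). These theorems do not cover VPS options. Here the jumps are unbounded, each transition depends on all rewards through an optimal control problem, QR couples the probes, and $k$ may grow with $n$. Nondegeneracy also has to be proved.

Several of our tools are borrowed. The dyadic decomposition follows a scheme used by Le Gall (1986) for the range of a random walk. Lemma 2 is in the spirit of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993). The small-ball estimate in Lemma 1 is an elementary case of Carbery & Wright (2001), and Proposition 2 uses the corrector expansion of homogenization theory.

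## 3. Preliminaries

Fix $\gamma_V,\gamma_Q\in(0,1)$ and $N>1$, and write $\gamma=\gamma_Q$ and $\theta=1-1/N$. Positive constants $c,C$ may change from line to line. They, and the thresholds $\ell_0,k_0,n_0$, depend only on $\gamma_V,\gamma_Q,N$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 3.1. VPS Options on a Corridor

A *corridor* is an integer interval $I$ with actions $\pm1$. Its endpoints are *walls*, where the outward action leaves the state unchanged. Let $P_I$ be the transition matrix of the uniform policy. A probe $r\in\mathbb R^I$ has value function $V=(\mathrm{Id}-\gamma_VP_I)^{-1}r$ and VPS
$$\varphi(x)=\tfrac12(e_{x-1}+e_x),\qquad e_x=(V(x+1)-V(x))^2,\tag{1}$$
where $e_x=0$ unless $x,x+1\in I$.

For $\xi=\pm1$, let $Q_I^\xi$ be the optimal action-value function for the intrinsic reward $\xi(\varphi(x')-\varphi(x))$ and discount $\gamma$. Put $U^\xi(x)=\max_aQ_I^\xi(x,a)$. The option follows the maximizing action, which we call its *arrow*. A state is *terminal* for the option if $U^\xi(x)<0$. After each step, the option stops with probability $1$ at a terminal state and $1/N$ elsewhere. These are the options of Algorithm 1 of Fei et al. (2026) at convergence.

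### 3.2. Exploration with Options

At each decision, the agent selects uniformly among the two primitive actions and the startable options of $k$ probes. We allow two initiation rules: options are startable everywhere, or only at their non-terminal states.

Let $K_I(y,z)$ be the probability that a uniform selection among all $2k+2$ choices, made at $y$, ends at $z$. Selecting an option that is not startable is *void*: it takes no step. Then
$$K_I(y,y\pm1)\ge\frac1{2k+2}\ \text{ if } y\pm1\in I,\qquad \sum_{|z-y|\ge u}K_I(y,z)\le\theta^{u-1}.\tag{2}$$
The second bound also holds for each option separately.

The environment is $\mathcal S=\{1,\dots,n\}$ and the agent starts at $1$. Its cover time $\tau$ is the number of primitive steps until it first reaches $n$. For $I\subset\mathcal S$, quantities indexed by $I$ are obtained by restricting the probes to $I$ and running the whole construction on the corridor $I$.

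### 3.3. Random Rewards via QR Decomposition

The probes $r_1,\dots,r_k$ are the columns of an $n\times k$ standard Gaussian matrix (*Gaussian probes*) or of its QR factor (*QR probes*). Multiplying a probe by a nonzero scalar does not change its options. Hence QR probes can be taken as columns of a Haar matrix in either $O(n)$ or $SO(n)$ (Mezzadri, 2007), and the options of a single QR probe have the same law as those of a Gaussian probe.

We use three facts. The first two hold for both probe laws.

**(F1)** Call a function of the rewards on an interval *odd* if reversing that interval changes its sign. The reward matrix is invariant in law under row permutations. So the joint law of odd functions of disjoint intervals is unchanged when they are multiplied by independent random signs.

**(F2)** (Barthe et al., 2011, Proposition 11 of the arXiv version.) If nonnegative functions $f_j$ depend on disjoint sets of columns of a Haar matrix in $SO(n)$, then $\mathbb E\prod_jf_j\le\prod_j\|f_j\|_2$. The same holds for rows by transposition, and for Gaussian matrices by independence.

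**(F3)** (Jiang & Ma, 2019, Theorem 1.) If $pq/n\to0$, the total variation distance between $\sqrt n$ times a $p\times q$ block of a Haar matrix in $O(n)$ and a standard Gaussian matrix tends to zero.

## 4. Exploration Limits of Value Power Strength

### 4.1. Cover Time and State Coverage

The following results hold for both probe laws and both initiation rules. Probabilities are over the probes and the exploration.

**Theorem 1** (Cover Time). *Let $n\ge n_0$, $1\le k\le n$ and $\Delta=\sqrt{n/k}+\log n$. For all $s,\lambda>0$,*
$$\Pr(\tau\le e^s)\le C\exp\Big(-\frac{cn}{ks^2}\Big)+\frac Cn,\qquad \Pr(\tau\ge e^{\lambda\Delta})\le\frac C{\lambda^4}.\tag{3}$$
*Consequently, $c\Delta\le\mathbb E\log\tau\le C\Delta$.*

*Proof.* See Appendix A.7. □

**Corollary 1** (Number of Probes). *For a sequence $1\le k(n)\le n$, the ratio $\log\tau/\log n$ is bounded in probability if and only if $k(n)=\Omega(n/\log^2n)$.*

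*Proof.* If $k=\Omega(n/\log^2n)$, then $\Delta=O(\log n)$. Otherwise $n/(k\log^2n)\to\infty$ along a subsequence, on which (3) gives $\Pr(\tau\le n^A)\to0$ for every $A$. □

**Theorem 2** (State Coverage). *Let $\mathcal C_t$ be the number of states visited in $t$ primitive steps. For each fixed $k$ and $\lambda>0$,*
$$\limsup_{t\to\infty}\ \sup_{n\ge\max(k,n_0)}\Pr(\mathcal C_t>\lambda k\log^2t)\le Ce^{-c\lambda}.$$

*Proof.* See Appendix A.7. □

For comparison, the primitive random walk has $\mathbb E\tau=n(n-1)$ and visits on the order of $\min(n,\sqrt t)$ states.

### 4.2. The Potential Created by the Options

**Definition 1** (Potential and Drift). Let $\pi_I$ be the stationary distribution of $K_I$, and put
$$h_I(x)=\log\frac{\pi_I(x)}{\pi_I(\min I)},\qquad F(I)=h_I(\max I).$$
For one probe, let $v^I(x)$ be the sum of the expected displacements of its two options when selected at $x$. Put $Y(I)=\sum_{x\in I}v^I(x)$. A subscript $i$ refers to probe $i$, and $\bar Y=\frac1k\sum_iY_i$.

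Both $F$ and $Y$ are odd. Also $|v^I|\le2N$, and (2) gives $|h_I(x+1)-h_I(x)|\le\log(2k+2)$.

A large drop of the potential is a barrier to the agent. To study it, we first show that options depend mainly on nearby rewards. The *instructions* at a state are the arrows and terminal labels of the options there.

**Lemma 1** (Locality). *Consider one probe. Let $I\subset I'$ with $|I|\ge\ell_0$, and let $x\in I$ be at distance at least $d$ from $I'\setminus I$. Suppose $\|r(y)\|_2\le\Lambda$ on $I'$, where $\Lambda\ge1$.*

*(a) $\mathbb E\max_{\xi,a}|Q_I^\xi(x,a)-Q_{I'}^\xi(x,a)|\le C\Lambda^2e^{-cd}$.*

*(b) If $r$ is standard Gaussian on $I$, the arrows of $I$ are almost surely unique, and the instructions of $I$ and $I'$ at $x$ differ with probability at most $C\Lambda^2e^{-cd}$.*

*(c) If $r$ is standard Gaussian on $I$, an option of $I$ has the same arrow on $d$ given consecutive states with probability at most $Ce^{-c\sqrt d}$.*

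*(d) If $r$ is standard Gaussian on $I'$, then $\|v^I(x)-v^{I'}(x)\|_8\le Ce^{-cd}$ and $\sum_{y\in I}|\mathbb Ev^I(y)|\le C$.*

*Proof.* See Appendix A.1. □

For a positive measure $m$ on $I$ and $K=K_I$, define the flux across the edge $\{x,x+1\}$ by
$$J_m(x)=\sum_{y\le x<z}\big[m(y)K(y,z)-m(z)K(z,y)\big].$$
The measure is stationary exactly when $J_m\equiv0$.

**Lemma 2** (Approximate Stationarity). *For all $a,b\in I$,*
$$\Big|h_I(b)-h_I(a)-\log\frac{m(b)}{m(a)}\Big|\le\sum_x\log\Big(1+\frac{|J_m(x)|}{\min\{m(x)K(x,x+1),\,m(x+1)K(x+1,x)\}}\Big).$$

**Lemma 3** (Gluing). *Split $I$ into two or three intervals $I_j$ of length at least $\ell_0$. There is a random $R\ge1$ with $\Pr(R>d)\le Cke^{-c\sqrt d}$ such that, for $\Gamma=CR^2\log(2k)$,*
$$\Big|F(I)-\sum_jF(I_j)\Big|\le\Gamma,\qquad |h_I(b)-h_I(a)-h_{I_j}(b)+h_{I_j}(a)|\le\Gamma\quad(a,b\in I_j).$$
*For $k=1$, the first bound also holds for $Y$. Moreover, $\|\Gamma\|_8\le C\log^5(2k)$.*

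*Proofs.* See Appendix A.2. □

### 4.3. Dual Options as a Ratchet

Lemma 3 makes the potential nearly additive, but its increments could still cancel. The field
$$\varphi(x)=\text{const}+(-1)^xx\qquad(x\ge1)$$
shows that they need not. At each state, one option steps right and stops. The other, if startable, steps left and then comes back with probability $\theta$. The pair thus drifts right everywhere. Gaussian probes produce long stretches close to this pattern with positive density, which gives the following bound.

**Proposition 1** (Nondegeneracy). *For Gaussian probes and each fixed $k$, there are $c_k,C_k>0$ such that $\mathbb EF(I)^2\ge c_k|I|$ whenever $|I|\ge C_k$. For one probe, $\mathbb EY(I)^2\ge c|I|$ whenever $|I|\ge C$.*

*Proof.* See Appendix A.4. □

### 4.4. The Case of Many Probes

For large $k$, the potential follows the accumulated average drift
$$Z_I(x)=\frac1k\sum_{i=1}^k\ \sum_{y\in I,\,y\le x}\big(v_i^I(y)-\mathbb Ev_i^I(y)\big).$$

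**Proposition 2** (Linearization). *For $k\ge k_0$ there is $\sigma_k\in[c,C]$ such that, if $\ell_0\le|I|\le3k^{5/4}$, then with probability at least $1-k^{-8}$,*
$$\max_{x\in I}|h_I(x)-\sigma_kZ_I(x)|\le C\log k.$$

*Proof.* See Appendix A.5. □

At length $k^{5/4}$ the fluctuations have size $k^{1/8}$, which exceeds the gluing error. This lets us pass to longer corridors.

**Proposition 3** (Barrier Heights). *Let $I\subset\mathcal S$ with $|I|\ge\ell_0$. For either probe law:*

*(a) $\|\max_x|h_I(x)|\|_4\le C\big(\sqrt{|I|/k}+\log(2k)\big)$.*

*(b) There are constants $C_1$ and $c_1\le1/4$ such that, if $C_1k\log^2(2k)\le|I|\le c_1n$, then $\Pr\big(F(I)\le-c\sqrt{|I|/k}\big)\ge c$. The same holds for $\bar Y(I)$.*

*Proof.* See Appendix A.6. □

## 5. Limitations and Future Work

The bounds are asymptotic, and their constants depend on $\gamma_V,\gamma_Q$ and $N$. They do not contradict the experiments of Fei et al. (2026), which use other environments of fixed size. They do rule out a general polynomial exploration guarantee for this scheme with fixed hyperparameters and $o(n/\log^2n)$ probes. Sharing computation across probes cannot avoid this as long as it returns the same options.

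We do not treat discounts that approach one as $n$ grows, learned option selection, function approximation, or probes that are redrawn during exploration. Redrawing is a natural remedy to study, since the barriers belong to one fixed sample of probes.

## 6. Conclusion

On a corridor, with fixed hyperparameters and uniform selection, exact VPS options from $k$ probes have logarithmic cover time of order $\sqrt{n/k}+\log n$. Neither pairing the options nor orthogonalizing the rewards removes the traps. Logarithmically many Gaussian probes estimate the VPS field, but nearly linearly many are needed to explore in polynomial time with the options they produce.

# A. Proofs of Main Results

We use two elementary properties of the options.

**(O1)** At each state, at least one option of each pair is non-terminal. Indeed, any path has opposite returns for the two signs, so $U^++U^-\ge0$. A wall is never terminal, because the blocked action gives $U\ge\gamma U$.

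**(O2)** For $|I|\ge3$, neighbouring values of $\varphi$ differ almost surely. If an option's arrows at $x$ and $x+1$ point at each other, then
$$U(x)=-U(x+1)=\xi\,\frac{\varphi(x+1)-\varphi(x)}{1+\gamma}\ne0,$$
so one of these states is terminal. An execution therefore either moves monotonically, possibly waiting at a wall, or takes one step, returns and stops.

It follows that, for $y\ne z$, $K_I(y,z)$ depends only on the instructions and walls on the segment from $y$ to $z$. An option contributes to it only if its arrows on this segment, except at $z$, all point toward $z$.

## A.1. Proof of Lemma 1

**Step 1: Stability of the values.** A path $s_0=x,s_1,\dots$ has intrinsic return
$$\xi\langle\nu-\delta_x,\varphi\rangle,\qquad \nu=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{s_{t+1}}.\tag{4}$$
Dropping the terms $t\ge L$ changes this by at most
$$T_L=\sum_{t\ge L}\gamma^t\sum_{|y-x|\le t+1}\varphi(y).$$
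Since $\|V(y)\|_2\le\Lambda/(1-\gamma_V)$, we have $\mathbb ET_L\le C\Lambda^2e^{-cL}$ in both corridors.

We may assume $d$ is large. If $|y-x|\le d/2$, random walks from $y$ in $I$ and $I'$ agree for $d/2-O(1)$ steps. The series $V=\sum_t\gamma_V^tP^tr$ gives $\|V_I(y)-V_{I'}(y)\|_2\le C\Lambda e^{-cd}$. By Cauchy–Schwarz, $\mathbb E|\varphi_I(y)-\varphi_{I'}(y)|\le C\Lambda^2e^{-cd}$ for $|y-x|\le d/3$. Paths of length $L=\lfloor d/4\rfloor$ from $x$ are the same in both corridors, and (a) follows.

**Step 2: Decisions are rarely close.** Let $r$ be standard Gaussian on $I$. Let $\mu$ be the minimum, over $\xi$, of the gap $|Q_I^\xi(x,1)-Q_I^\xi(x,-1)|$ and, when $x$ is not a wall, of $|U^\xi(x)|$. We claim that
$$\Pr(\mu\le\varepsilon)\le C\varepsilon^{1/3}.\tag{5}$$

Call a path *simple* if a stationary deterministic policy generates it. Such a path moves monotonically and then oscillates on an edge or waits at a wall. In particular, it stays on one side of its starting point. The value $U^\xi(x)$ is the return of a simple path, and each $Q_I^\xi(x,a)$ is the return of one action followed by a simple path. There are $O(L)$ such paths up to time $L$.

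Each quantity defining $\mu$ is at least $(1-\gamma)|\langle\omega,\varphi\rangle|$, where $\omega$ is a difference of two measures among these $\nu$ and $\delta_x$. Moreover, at some neighbour $y_0$ of $x$, one of the two measures receives mass $1-\gamma$ from its first step and the other has no mass. To see this, consider the three cases.

- For $|U^\xi(x)|$ away from a wall, use (4).
- For the gap away from a wall, let $y_0$ be the first state of the competing path. The optimal simple path never visits it.
- At a wall, the blocked action has value $\gamma U^\xi(x)$. The gap is then at least $1-\gamma$ times the absolute value of the inward action's value, and (4) applies.

Truncate the measures at time $L\ge1$. This leaves $O(L^2)$ deterministic candidates for $\omega$. Each has $|\omega(y_0)|\ge1-\gamma$ and $|\omega(y)|\le\gamma^{|y-x|-1}$.

Choose a constant $D$ with $\gamma^{D-1}\le(1-\gamma)/2$, and let $\ell_0=2D+1$. Then $I$ contains a state at distance $D$ from $x$. Between that state and $y_0$, some edge satisfies
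$$|\omega(y)+\omega(y+1)|\ge\big||\omega(y)|-|\omega(y+1)|\big|\ge\frac{1-\gamma}{2D+2}.$$
By (1),
$$\langle\omega,\varphi\rangle=\tfrac12\sum_y(\omega(y)+\omega(y+1))(V(y+1)-V(y))^2.$$
As a quadratic form in $V$, this has an off-diagonal entry of magnitude at least $c$. The Euclidean norm of $r$ is at most twice that of $V$. So, as a form in $r$, it has an eigenvalue of magnitude at least $c$. Diagonalizing and conditioning on all other Gaussian coordinates gives $\Pr(|\langle\omega,\varphi\rangle|\le\varepsilon)\le C\sqrt\varepsilon$.

A union bound, with Markov's inequality for $T_L$, yields
$$\Pr(\mu\le\varepsilon)\le CL^2\sqrt\varepsilon+Ce^{-cL}/\varepsilon.$$
Taking $L$ to be a large multiple of $\log(1/\varepsilon)$ proves (5).

**Step 3: Conclusions.** The instructions at $x$ are unchanged if all action values there change by less than $\mu/2$. Thus (b) follows from (a), Markov's inequality, and (5) with $\varepsilon=e^{-c'd}$ for a small $c'$.

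For (c), place $\Omega(\sqrt d)$ disjoint intervals of odd length $\Theta(\sqrt d)$ among the given states. The arrows at their centres, computed in these small corridors, are independent fair signs. By (b), they all agree with the arrows of $I$ except with probability $C\sqrt d\,e^{-c\sqrt d}$.

For (d), the instructions within distance $d/2$ of $x$ agree except with probability $Ce^{-cd}$. When they agree, (2) bounds the difference of drifts by $Ce^{-cd}$. Otherwise it is at most $4N$. Finally, compare $v^I(y)$ with the drift in the largest subinterval centred at $y$, which has mean zero. This shows that $|\mathbb Ev^I(y)|$ decays exponentially with the distance to the walls. □

## A.2. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Regard the off-diagonal entries of $K$ as transition rates. If $J_m(x)>0$, add $J_m(x)/m(x+1)$ to the rate from $x+1$ to $x$. Otherwise add $|J_m(x)|/m(x)$ to the rate from $x$ to $x+1$. All fluxes now vanish, so $m$ is stationary for the new rates.

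By the Markov chain tree theorem (Anantharam & Tsoucas, 1989), the stationary mass of $a$ is proportional to the sum, over spanning trees directed toward $a$, of the product of their rates. Multiplying one rate by $\lambda\ge1$ multiplies each such sum by a factor in $[1,\lambda]$. Each logarithmic ratio therefore changes by at most $\log\lambda$. Summing over the modified rates proves the lemma. □

*Proof of Lemma 3.* Call an integer $d\ge1$ *good* if:

1. the instructions of $I$ and of the pieces agree, except possibly on the first $d$ states on either side of a cut;
2. in each piece longer than $4d$, every option of that piece has both arrows among the states numbered $d+1,\dots,2d$ from each cut.

Let $R$ be the smallest good integer. Lemma 1(b,c) and a union bound over probes and states give its tail bound. Hence $\|R\|_{16}\le C\log^2(2k)$, which gives the bound on $\|\Gamma\|_8$.

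Let $W$ consist of the pieces of length at most $4R$, together with the first $2R$ states from each cut in the other pieces. Then $|W|\le12R$. Compare $K_I$ with $K'=\bigoplus_jK_{I_j}$ at a pair $y\ne z$, using (O2).

If the segment from $y$ to $z$ avoids the exceptional states in condition 1, the entries agree. If it meets these states and also leaves $W$, it passes over a whole zone from condition 2, and both entries vanish. So the entries can differ only when the segment lies in $W$.

Let $m$ be proportional to $\pi_{I_j}$ on each piece, with equal values on the two sides of each cut. It has zero flux for $K'$, and its neighbouring values differ by a factor of at most $2k+2$. Its flux for $K_I$ therefore vanishes outside $W$, and inside $W$ it satisfies $|J_m(x)|\le12R(2k+2)^{12R}m(x)$. Lemma 2 bounds the total error by $CR^2\log(2k)$, which proves both inequalities.

For $Y$, only the drifts at states in $W$ can change, and each changes by at most $4N$. □

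## A.3. Moment Estimates

**Lemma 4.** *Let $p\in\{4,8\}$, and let $X(I)$ be odd for each interval $I$. Suppose $\|X(B)\|_p\le\zeta$ for $\ell\le|B|\le2\ell$, and $\|X(B\cup B')-X(B)-X(B')\|_p\le\zeta$ for adjacent intervals of length at least $\ell$. Then $\|X(I)\|_p\le C\zeta\sqrt{|I|/\ell}$ for $|I|\ge\ell$.*

*Proof.* Bisect $I$ as evenly as possible, $\lfloor\log_2(|I|/\ell)\rfloor$ times. Then $X(I)$ is the sum of its values on the final blocks and of the errors at all bisections. The $2^j$ errors at level $j$ are odd functions of disjoint intervals. By (F1) and Khintchine's inequality, their sum has norm at most $C\zeta2^{j/2}$. The same applies to the final blocks. Sum over the levels. □

With Lemma 3 for one probe, this gives
$$\|Y(I)\|_8\le C\sqrt{|I|}.\tag{6}$$

**Lemma 5.** *Let $f$ be a centred function of one probe, invariant under multiplication by nonzero scalars. Let $S=\sum_{i\le k}f(r_i)$. For either probe law:*

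*(a) if $|f|\le1$, then $\Pr(|S|\ge u)\le2e^{-u^2/4k}$;*

*(b) $\|S\|_4\le C\sqrt k\,\|f\|_8$;*

*(c) if $k\le n/2$, then $\mathbb ES^2\ge\frac k2\mathbb Ef^2$.*

*Proof.* For (a), (F2) and Hoeffding's lemma give $\mathbb Ee^{\lambda S}\le e^{k\lambda^2}$.

For (b), assume $\|f\|_8=1$ and let $f'=f\mathbf 1\{|f|\le\sqrt k\}$. Then $|\mathbb Ef'|\le k^{-1/2}$, so $\mathbb Ee^{\pm2f'/\sqrt k}\le1+C/k$. By (F2), $\mathbb E\exp(\pm\sum_if'(r_i)/\sqrt k)\le C$. This bounds the truncated sum. For the remainder, use $\|f-f'\|_4\le k^{-1/2}$ and the triangle inequality.

Part (c) is immediate for independent probes. For QR probes, the sum over all $n$ exchangeable columns has nonnegative variance. Hence $\mathbb Ef(r_1)f(r_2)\ge-\mathbb Ef^2/(n-1)$, which suffices. □

## A.4. Proof of Proposition 1

Constants in this proof may depend on $k$. Let $X$ denote $F$, or $Y$ with $k=1$.

**Step 1: The ratchet on the line.** Take $\varphi(x)=(-1)^xx$ on $\mathbb Z$ and put $\chi=-\xi(-1)^x$. By (4), the actions $a_0,a_1,\dots$ from $x$ have return
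$$\frac{\chi}{1+\gamma}\Big(2x+(1-\gamma)\sum_{t\ge0}(-\gamma)^ta_t\Big).$$
Maximizing over $a_1,a_2,\dots$ gives
$$Q^\xi(x,a)=\frac{2\chi x+(1-\gamma)\chi a+\gamma}{1+\gamma},\qquad U^\xi(x)=\frac{2\chi x+1}{1+\gamma}.\tag{7}$$
At $x\ge1$, the option with $\chi=1$ points right and is non-terminal. The option with $\chi=-1$ points left and is terminal. These roles alternate with $x$, and the margin $\mu$ of Appendix A.1 is at least $c$.

Where all $k$ probes give these instructions, only nearest-neighbour jumps occur, and
$$K(x,x+1)=\frac{1+k}{2k+2},\qquad K(x,x-1)\le\frac{1+k/N}{2k+2},\qquad v(x)\ge1-\frac1N.\tag{8}$$

**Step 2: Realizing the ratchet.** On $B=\{1,\dots,m\}$, put
$$e_x=2m^2+(-1)^xx(x+1)>0\qquad(1\le x<m).$$
Define $V(1)=0$, $V(x+1)=V(x)+\sqrt{e_x}$ and $r^*=(\mathrm{Id}-\gamma_VP_B)V$. Then $|r^*|\le Cm^2$, and $\varphi(x)=2m^2+(-1)^xx$ for $1<x<m$.

Let the *core* be the states at distance at least $m^{1/4}$ from both walls. By (4), their action values differ from (7) by at most $Cm^2\gamma^{m^{1/4}}$. Action values are continuous in the probe. So, for large $m$, there is a box of positive radius at most $1$ around $r^*$ on which the core has the instructions of Step 1, with margin at least $c$.

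Let $\mathcal A$ be the event that all probes lie in this box. It has positive probability. On $\mathcal A$, zero flux and (8) give
$$\frac{\pi_B(x+1)}{\pi_B(x)}\ge\frac{1+k}{1+k/N}>1$$
on all but $O(m^{1/4})$ edges. The remaining increments of $h_B$ are bounded, as are the remaining drifts. Thus $X(B)\ge cm$ on $\mathcal A$ for large $m$.

**Step 3: Inserting the ratchet.** Place a translate of $B$ inside $I$, leaving at least $\ell_0$ states on each side, and condition on $\mathcal A$. The two outer pieces still have Gaussian probes, so their values of $X$ have mean zero.

We bound the radius $R$ of Lemma 3 under this conditioning, with $\Lambda=Cm^2$. In the outer pieces, Lemma 1(b,c) applies. In the core, the arrows alternate and the margin is at least $c$, so Lemma 1(a) and Markov's inequality apply. Therefore
$$\Pr(R>d\mid\mathcal A)\le Cm^4e^{-c\sqrt d}\qquad(d\ge m^{1/4}),$$
and $\mathbb E[R^2\mid\mathcal A]\le C\sqrt m$. Lemma 3 gives $\mathbb E[X(I)\mid\mathcal A]\ge cm-C\sqrt m$. Fix $m$ so that this is at least $1$.

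**Step 4: Summing the contributions.** A long $I$ contains at least $|I|/(2m)$ disjoint such translates $B_j$. The variables $X_j=\mathbb E[X(I)\mid\text{probes on }B_j]$ are independent and centred, with $\mathbb E[X(I)X_j]=\mathbb EX_j^2$. Step 3 gives $\mathbb EX_j^2\ge\Pr(\mathcal A)$. By Bessel's inequality,
$$\mathbb EX(I)^2\ge\sum_j\mathbb EX_j^2\ge\frac{\Pr(\mathcal A)}{2m}|I|.\qquad\square$$

## A.5. Proof of Proposition 2

We construct a measure with small flux and apply Lemma 2. Put $\varepsilon=k^{-9/20}$ and $w=\lceil A\log k\rceil$, where $A$ is a sufficiently large constant. Then take $k_0$ large. An edge $\{x,x+1\}$ is denoted by $x$.

**Step 1: A local kernel.** Whenever $[y-2w,y+2w]\subset I$, let
$$K^\circ(y,y+u)=K_{[y-2w,y+2w]}(y,y+u)\,\mathbf 1\{|u|\le w\},\qquad q(u)=\mathbb EK^\circ(y,y+u).$$
The function $q$ is even, does not depend on $y$, $I$ or $n$, and satisfies $q(u)\le\theta^{|u|-1}$.

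By (O1) and symmetry, at the centre of a corridor each pair has a non-terminal option pointing right with probability at least $1/2$. That option stops after one step with probability at least $1/N$. Hence $q(1)\ge1/(4N)$.

Define the crossing coefficients
$$\kappa_x(z)=\begin{cases}\sum_{y>x}K_I(x+z,y),&z\le0,\\[2pt]-\sum_{y\le x}K_I(x+z,y),&z\ge1.\end{cases}$$
Then $J_m(x)=\sum_zm(x+z)\kappa_x(z)$ and $|\kappa_x(z)|\le\theta^{|z|-1}$.

Write the corresponding coefficients of $K^\circ$ as $\bar\kappa(z)+\eta_x(z)$, where $\bar\kappa$ is the mean. Both terms vanish unless $1-w\le z\le w$, and
$$\bar\kappa(1-z)=-\bar\kappa(z)=\sum_{u\ge z}q(u)\qquad(z\ge1).\tag{9}$$

With probability at least $1-k^{-9}$, the following hold wherever the quantities are defined:

- **(G1)** $K_I(y,y+u)=K^\circ(y,y+u)$ for $0<|u|\le w$.
- **(G2)** $|\eta_x(z)|\le\varepsilon\theta^{|z|}$.
- **(G3)** $K_I(y,y\pm1)\ge c$ at all states farther than a constant $d_0$ from the walls.

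Indeed, (G1) follows from Lemma 1(b) and (O2). Each inequality in (G2) fails with probability at most $2e^{-ck\varepsilon^2}$ by Lemma 5(a). For (G3), Lemma 1(b) shows that each pair has a non-terminal option pointing in a prescribed direction with probability at least $1/4$, and Lemma 5(a) applies. All union bounds involve polynomially many events in $k$.

**Step 2: The linearized flux.** For a sequence $g$ on edges, let $H(x+1)-H(x)=g(x)$ and
$$D_x^g(z)=H(x+z)-\tfrac12\big(H(x)+H(x+1)\big).$$
By (9),
$$\sum_z\bar\kappa(z)=0,\qquad\sum_z\bar\kappa(z)D_x^g(z)=-(\alpha*g)(x),\qquad\alpha(u)=\sum_{l\ge1}q(l)(l-|u|)_+.$$
The Fourier transform of $\alpha$ satisfies
$$\hat\alpha(t)=\sum_{l\ge1}q(l)\frac{1-\cos lt}{1-\cos t}\in\Big[\frac1{4N},C\Big].$$

The exponential bound on $q$ makes $\hat\alpha$ analytic, with bounded derivative, in a complex strip independent of $k$. Hence $|\hat\alpha|\ge c$ in a smaller such strip. The convolution inverse of $\alpha$ is therefore even and bounded by $Ce^{-c|u|}$.

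Let $\rho$ be this inverse truncated to $|u|\le w$. Then
$$\sum_u|(\alpha*\rho-\delta_0)(u)|\le k^{-2},\qquad \sigma_k:=\frac k{2k+2}\sum_u\rho(u)\in[c,C].$$

**Step 3: Two correction terms.** Define
$$j_1(x)=\sum_z\eta_x(z),\qquad g_1=\rho*j_1,$$
$$j_2(x)=\sum_z\Big(\eta_x(z)D_x^{g_1}(z)+\tfrac12\bar\kappa(z)D_x^{g_1}(z)^2\Big),\qquad g_2=\rho*j_2.$$
Both $g_1(x)$ and $g_2(x)$ depend only on the probes in the window $[x+1-6w,x+6w]$. Set $g=g_1+g_2$ when this window lies in $I$, and $g=0$ otherwise. Let $m=e^H$, where $H$ has increments $g$ and $H(\min I)=0$.

On (G2) we have $|j_1|,|g_1|\le C\varepsilon$ and $|j_2|,|g_2|\le C\varepsilon^2$. In particular, $|D_x^g(z)|\le C\varepsilon(|z|+1)$. The normalized flux
$$\frac{J_m(x)}{\sqrt{m(x)m(x+1)}}=\sum_z\kappa_x(z)e^{D_x^g(z)}$$
is thus $O(1)$ on every edge.

Consider an edge farther than $8w$ from the walls. By (G1) and (2), replacing $\kappa_x$ by $\bar\kappa+\eta_x$ costs $O(k^{-2})$. Taylor expansion, summed against the geometric bounds on $\bar\kappa$ and $\eta_x$, shows that the normalized flux equals
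$$j_1(x)+j_2(x)-(\alpha*g)(x)+O(\varepsilon^3)=O(\varepsilon^3).$$

Apply Lemma 2, using (G3) except on the $O(d_0)$ edges nearest the walls, where we use (2). Since $|I|\varepsilon^3\le3k^{-1/10}$,
$$\max_x|h_I(x)-H(x)|\le C\big(|I|\varepsilon^3+w+d_0\log k\big)\le C\log k.\tag{10}$$

**Step 4: The second correction is negligible.** Reflection about the edge $x$ sends $\eta_x(z)$ to $-\eta_x(1-z)$. It sends $g_1(x+u)$ to $-g_1(x-u)$, and hence $D_x^{g_1}(z)$ to $D_x^{g_1}(1-z)$. By (9), it changes the sign of $j_2(x)$. Since $\rho$ is even, $g_2(x)$ is an odd function of its window. So is $g_2(x)\mathbf 1\{|g_2(x)|\le C\varepsilon^2\}$, which equals $g_2(x)$ on (G2).

Split the edges into residue classes modulo $12w$. Within a class the windows are disjoint. By (F1) and Hoeffding's inequality, a given partial sum of the truncated terms in one class exceeds $1/(12w)$ in absolute value with probability at most
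$$2\exp\big(-c/(w^2|I|\varepsilon^4)\big)\le2\exp(-ck^{11/20}/w^2).$$
Outside a further event of probability $k^{-9}$, all partial sums of $g_2$ are therefore bounded by $1$.

**Step 5: The first correction is the drift.** Up to endpoint errors $O(w)$, the partial sums of $g_1$ are $\sum_u\rho(u)$ times those of $j_1$. For a fixed starting state $y$, the sum of its crossing coefficients over all edges is $\sum_uuK^\circ(y,y+u)$. Primitive actions have zero total drift away from the walls, so by (G1) this equals
$$\frac1{2k+2}\sum_iv_i^I(y)+O(k^{-2}).$$
Changing the order of summation creates only endpoint errors $O(w)$. Centring the drifts costs $O(1)$ by Lemma 1(d). Thus $H(x)=\sigma_kZ_I(x)+O(w)$ uniformly in $x$, and (10) completes the proof. □

## A.6. Proof of Proposition 3

By the Paley–Zygmund inequality, a symmetric variable $X$ with $\|X\|_2\ge cu$ and $\|X\|_4\le Cu$ satisfies $\Pr(X\le-c'u)\ge c'$ for some $c'>0$. For (b), it therefore suffices to bound these two moments.

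**Step 1: The average drift.** Proposition 1, (6) and Lemma 5 give
$$\|\bar Y(I)\|_4\le C\sqrt{|I|/k},\qquad\|\bar Y(I)\|_2\ge c\sqrt{|I|/k}.\tag{11}$$
The lower bound needs $|I|\ge C$ and $k\le n/2$, both of which hold in (b). This proves (b) for $\bar Y$.

For each subinterval $B\subset I$, Lemma 1(d) and (6) give $\|\sum_{y\in B}v^I(y)\|_8\le C\sqrt{|B|}$. This is trivial if $|B|<\ell_0$. By Lemma 5(b), the increment of $Z_I$ over $B$ has $L^4$ norm at most $C\sqrt{|B|/k}$. An initial segment is a union of at most one dyadic interval of each length, so
$$\|\max_x|Z_I(x)|\|_4\le C\sum_{2^j\le|I|}(|I|2^{-j})^{1/4}\sqrt{2^j/k}\le C\sqrt{|I|/k}.\tag{12}$$

**Step 2: Large $k$.** Let $k\ge k_0$ and $\ell=\lceil k^{5/4}\rceil$. For $|I|\le2\ell$, the quantities in Proposition 2 are always $O(k^{5/4}\log k)$. Its exceptional event thus contributes $O(1)$ in $L^4$, and
$$\|\max_x|h_I(x)-\sigma_kZ_I(x)|\|_4\le C\log k.$$
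With (12), this proves (a) for such $I$. Since $Z_I(\max I)=\bar Y(I)$, it also gives $\|F(I)-\sigma_k\bar Y(I)\|_4\le C\log k$.

The function $F-\sigma_k\bar Y$ is odd. By Lemma 3, its gluing errors have $L^4$ norm at most $C\log^5k$. For $|I|\ge\ell$, Lemma 4 gives
$$\|F(I)-\sigma_k\bar Y(I)\|_4\le Ck^{-1/8}\log^5k\,\sqrt{|I|/k}.$$
Choose $C_1$ large and enlarge $k_0$. In the range of (b), both errors are then less than half of the lower bound on $\|\sigma_k\bar Y(I)\|_2$ from (11). This proves (b). We also obtain
$$\|F(I)\|_4\le C\sqrt{|I|/k}\qquad(|I|\ge\ell).\tag{13}$$

**Step 3: Bounded $k$.** For the finitely many $k<k_0$, take $\ell=\ell_0$. Lemmas 3 and 4 give (13) for both probe laws. With Proposition 1, this proves (b) for Gaussian probes. If $c_1$ is small enough, (F3) transfers it to QR probes, losing at most half the probability.

**Step 4: The maximum on long intervals.** For $|I|>2\ell$, bisect $I$ as in Lemma 4. If $B$ has halves $B'$ and $B''$, in that order, Lemma 3 and the bound on one increment of $h_B$ give
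$$\max|h_B|\le\max\big(\max|h_{B'}|,\max|h_{B''}|\big)+|F(B')|+C\Gamma.$$
At level $j$, the last two terms have $L^4$ norm at most $C\sqrt{|I|2^{-j}/k}$, by (13) and Lemma 3. The same bound holds for $\max|h_B|$ on the final blocks, by Step 2 for large $k$ and trivially for bounded $k$. Taking the maximum over a level costs a factor $2^{j/4}$. The resulting geometric series proves (a). □

## A.7. Proofs of Theorems 1 and 2

Write $\pi,h,K$ for the quantities on $\mathcal S$.

**Step 1: The upper bound.** Condition on the probes. By Kac's return-time formula, the expected number of selections needed to end at $x+1$, starting from $x$, is at most $1/(\pi(x+1)K(x+1,x))$. Each selection lasts at most $N$ steps in conditional expectation. Also $\min\pi\ge e^{-2\max|h|}/n$. Hence
$$T:=\mathbb E[\tau\mid\text{probes}]\le N(2k+2)n^2e^{2\max|h|}.$$
Proposition 3(a) gives $\|\log T\|_4\le C\Delta$. By Markov's inequality,
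$$\Pr(\tau\ge e^{\lambda\Delta})\le\Pr(\log T\ge\lambda\Delta/2)+e^{-\lambda\Delta/2}\le C/\lambda^4.$$

**Step 2: Crossing a barrier.** For $a<b$, we claim
$$\Pr(\text{reach }b\text{ within }t\text{ steps}\mid\text{probes})\le4N(k+1)\,t\,e^{h(b)-h(a)}.\tag{14}$$
By (O1), at least half of the choices at every state are not void. The chain without void selections has stationary measure $\pi$ times this fraction. So, starting from a decision at $a$, any given later decision takes place at $b$ with probability at most $2\pi(b)/\pi(a)$.

The first arrival at $b$ ends the current selection with probability at least $1/N$, and $t$ steps contain at most $t$ completed selections. From a decision at $a$, the agent therefore reaches $b$ within $t$ steps with probability at most $2Nt\pi(b)/\pi(a)$.

An agent starting at $1$ must first visit $a$. It then either makes a decision or continues an option that is non-terminal at $a$. A fresh decision would select that option with probability at least $1/(2k+2)$, with the same future law. This proves (14).

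**Step 3: Finding a barrier.** Since $\tau\ge n-1$, assume $s\ge\log(n-1)$. Put $L=\lceil Aks^2\rceil$ for a large constant $A$. If $L>c_1n$, the first bound in (3) is trivial for large $C$.

Otherwise, take $\lfloor n/L\rfloor$ consecutive blocks of length $L$ and discard the first and last. At least $n/(4L)$ remain, and Proposition 3(b) applies to each. Fix $X=F$ or $X=\bar Y$. Applying (F2) to the indicators of failure gives
$$\Pr\big(\text{no block }B\text{ has }X(B)\le-c\sqrt A\,s\big)\le e^{-cn/L}.\tag{15}$$
It remains to compare $X(B)$ with the drop of $h$ across $B=[a,b]$.

*Case $k\ge n^{4/5}$.* Use $X=\bar Y$. Proposition 2 applies to all of $\mathcal S$. Consider the states farther than $C\log n$ from the ends of their block. By Lemma 1(d), the sum of $\frac1k\sum_i|v_i^{\mathcal S}(y)-v_i^B(y)|$ over these states has expectation at most $1/n$. The other states contribute $O(\log n)$ per block, and centring contributes $O(1)$. Except with probability $C/n$, all blocks therefore satisfy
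$$h(b)-h(a)\le\sigma_k\bar Y(B)+Cs.$$

*Case $k<n^{4/5}$.* Use $X=F$. We may assume $s\ge\log^6n$, because the claimed bound at $s=\log^6n$ is already $O(1/n)$ and the probability is increasing in $s$. Apply Lemma 3 to each block and its two complementary intervals. Except with probability $1/n$, all radii are $O(\log^2n)$. Then all blocks satisfy
$$h(b)-h(a)\le F(B)+C\log^5n\le F(B)+Cs.$$

In both cases, outside an event of probability $e^{-cn/L}+C/n$, some block has $h(b)-h(a)\le-(c\sqrt A-C)s$. For large $A$, (14) bounds the conditional probability of $\tau\le e^s$ by $1/n$. This proves the first bound in (3).

Taking $s$ to be a small multiple of $\sqrt{n/k}$, and using $\tau\ge n-1$, gives $\mathbb E\log\tau\ge c\Delta$. Integrating the second bound in (3) gives $\mathbb E\log\tau\le C\Delta$. This proves Theorem 1.

**Step 4: State coverage.** Fix $k$ and $\lambda$, and put $s=\log t$ and $L=\lceil Aks^2\rceil$. We may assume $\lambda\ge4A/c_1$ and $n>\lambda ks^2$, since otherwise the claim is trivial. Take consecutive blocks of length $L$ within the first $\lfloor\lambda ks^2\rfloor$ states, and discard the first and last. For large $t$, between $c\lambda$ and $\lambda$ blocks remain, and Proposition 3(b) applies to each.

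As in (15), some block has $F(B)\le-c\sqrt A\,s$, except with probability $e^{-c\lambda}$. By Lemma 3, all their gluing errors are at most $s$ with probability tending to one, uniformly in $n$. On these events, (14) bounds the probability of crossing that block within $t$ steps by $4N(k+1)e^{(2-c\sqrt A)s}$, which tends to zero for large $A$. Visiting more than $\lambda ks^2$ states requires this crossing, and Theorem 2 follows. □
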